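\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathcal R}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spa}{span}

\title[Limit solutions with polynomial impulses]{Limit solutions for control systems with polynomial impulses near generic points}
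\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the equation
$$\dot x=f(t,x,u,v)+\sum_{|\beta|\le d}g_\beta(x,u)\,\dot u^\beta ,$$
with $C^\infty$ coefficients $g_\beta$, we determine the limits of classical trajectories near generic points. We assume neither commutativity nor any bound on the variation or the energy of the inputs. A finite alternation of convex operations and Lie brackets defines a foliation on an open dense set $\Reg$ of the $(x,u)$-space, and the following facts hold: i) when the approximating trajectories are confined to a small foliated box, the $\mathcal L^1$ limit solutions are exactly the maps which are measurable along the leaves and, across the leaves, are graph completion solutions of an explicit differential inclusion; ii) the uniform limits contained in $\Reg$ have a similar description, which gives a relaxation theorem on $\Reg$ for unbounded semialgebraic control sets; iii) for $d=2$, the case of mechanical systems with moving constraints, the foliation is the smallest one satisfying a simple algebraic rule.

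Examples show that the number of alternations can be arbitrarily large, that a linear function of time can be a limit solution without being a pointwise limit of trajectories, and that the description can fail outside $\Reg$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Polynomial impulses}
Consider the control system
\begin{equation}\label{E}\tag{E}
\dot x=f(t,x,u,v)+\sum_{|\beta|\le d}g_\beta(x,u)\,\dot u^\beta,\qquad t\in[a,b],
\end{equation}
where $\beta$ is a multi-index and $v$ is a given bounded measurable control. For $d=1$ this is the usual impulsive system. For $d=2$ it includes the equations of a mechanical system driven by moving constraints \cite{BR93,BR10}. Any theory of noncoercive minimum problems for \eqref{E} has to face the following question: which maps are limits of classical trajectories when nothing restrains $\dot u$?

For $d=1$, Aronna and Rampazzo \cite{AR} took such limits as the definition of solution. They represented them in two situations: by a change of coordinates when the fields commute, and by the graph completions of \cite{BR88} when the approximating inputs have equibounded variation. Motta and Sartori \cite{MS1,MS2} extended the second representation to locally bounded variation. Equations nonlinear in $\dot u$ are proposed for further study in \cite[\S6.3]{AR}.

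Earlier results on the closure of the trajectories of \eqref{E} are mainly of two kinds.
\begin{itemize}
\item[(i)] If $\dot u$ is bounded in $L^d$, one reparametrizes time, compactifies the control set and convexifies. See \cite{BR93,BR10} for $d=2$ and \cite{RS,GS} for higher degree.
\item[(ii)] If there is no such bound and $d=1$, the Lie brackets of the fields become admissible directions \cite{HH,SL}, and under constant rank assumptions one can pass to a quotient system \cite{BR94}. For $d\ge2$, auxiliary systems that can be simulated by the original one are studied in \cite{BW,LMR}.
\end{itemize}

When $d\ge2$ and there is no bound, the two mechanisms interact. A bracket can cancel the one-sided effect of an even power. This releases a further control, which generates further brackets, and so on. We show that, on an open dense set, this process stops after finitely many steps and produces \emph{all} the limits.

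Setting $z=(x,u)$ and $w=\dot u$, we regard \eqref{E} as a case of
\begin{equation}\label{S}\tag{S}
\dot z=F(t,z)+\Phi(z,w),\qquad z\in\R^N,\quad w\in W\subset\R^m,
\end{equation}
with $\Phi$ polynomial in $w$. A \emph{trajectory} is an absolutely continuous solution of \eqref{S} for some measurable $w(\cdot)$ with values in $W$.

\begin{definition}\label{deflim}
Let $Q\subset\R^N$ and let $z:[a,b]\to Q$ be measurable and everywhere defined.
\begin{enumerate}
\item We call $z$ a \emph{limit solution in $Q$} if for every $\tau\in[a,b]$ there are trajectories $z_k$, with $z_k(a)=z(a)$ and with values in one compact subset of $Q$, such that
$$|z_k(\tau)-z(\tau)|+\|z_k-z\|_1\to0 .$$
\item A limit solution is \emph{simple} if one sequence serves for all $\tau$.
\item We call $z$ a \emph{uniform limit} if there are trajectories $z_k$ with $z_k(a)=z(a)$ and $\|z_k-z\|_\infty\to0$.
\end{enumerate}
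\end{definition}

For $Q=\R^n\times U$ the first two notions are those of \cite{AR}, with the initial value of the input fixed as in \cite{MS2}.

We construct an open dense set $\Reg\subset\R^N$ and an involutive distribution $E$ on it, depending only on $\Phi$ and $W$, with the following properties.
\begin{itemize}
\item[a)] \emph{(Limit solutions.)} In a small box of $\Reg$ adapted to $E$, the component of a limit solution along the leaves is an arbitrary measurable map. The transversal component has bounded variation and solves a differential inclusion in the sense of graph completions. These conditions are necessary and sufficient (Theorem \ref{main}). Thus, locally on $\Reg$, every polynomial system is a skew product of the two kinds of behaviour studied in \cite{AR}.
\item[b)] \emph{(Relaxation.)} The uniform limits contained in $\Reg$ are characterized in Theorem \ref{unif}. In particular, we find exactly when convexification alone describes the absolutely continuous ones, and when every curve is a limit (Corollary \ref{cor}).
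\item[c)] \emph{(Quadratic systems.)} For $d=2$ and $W=\R^m$, the distribution $E$ is determined by an algebraic rule. Near generic points, the energy bound in (i) holds automatically in all the control directions that act across the leaves (Theorem \ref{quad}).
\end{itemize}
We do not describe the limits that meet the complement of $\Reg$, nor, in a), those whose approximations leave the box. Examples \ref{exsimple} and \ref{exsing} show that the statements would be false without these restrictions.

Several ingredients are borrowed. Enlarging a system by convexification and by two-sided flows is the Lie saturation of Jurdjevic and Kupka \cite{JK}. Splitting a cone into a subspace and a pointed part is basic in the theory of Lie wedges \cite{HHL}. Agrachev \cite{Ag} iterates an enlargement of this type for control-affine systems and proves, by separation from an acute cone, that one step is exhaustive for the universal system on the free Lie algebra. Our necessity proofs use the same idea of separation. Our approximation estimate is modelled on Filippov's \cite{Fi}. To our knowledge, what is new is that the saturation is complete at generic points of an arbitrary polynomial system, together with the exact description of the discontinuous limits.

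Section \ref{secmain} starts with an example and states the main results. Section \ref{secquad} treats the quadratic case. In Section \ref{secgen} we prove that $\Reg$ is dense, and in Section \ref{secfast} that the leaves can be travelled in arbitrarily short time. The proofs of the main theorems are completed in Section \ref{secproofs}. Section \ref{secopen} lists some open questions.

\subsection{Notation}
Let $A$ be a nonempty closed convex set. Its recession cone $\rec A=\{\kappa:A+\kappa\subset A\}$ consists of the limits of sequences $\eps_k\xi_k$ with $\xi_k\in A$ and $\eps_k\downarrow0$. We put $\lin A=\rec A\cap(-\rec A)$. The set $A$ contains no line if and only if $\lin A=\{0\}$, and if and only if the covectors bounded below on $A$ form a set with nonempty interior. For these facts see \cite{Ro}.

A \emph{distribution} on an open set is a $C^\infty$ field $D$ of subspaces of locally constant dimension. By $\Lie(D)(z)$ we denote the span of the values at $z$ of its local sections and of their iterated brackets.

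We say that a map $z\mapsto A(z)$ with nonempty closed values satisfies \eqref{L} on a set if, for some $L$, for all $z,z'$ in that set and all $\xi$,
\begin{equation}\label{L}\tag{L}
|\dist(\xi,A(z))-\dist(\xi,A(z'))|\le L|z-z'|(1+|\xi|).
\end{equation}
Conditions of this kind appear in \cite{LR}. If $\dist(0,A(z))$ is bounded, it suffices to check \eqref{L} for $\xi\in A(z)$, at the price of a larger $L$. Hence its local validity is preserved by smooth changes of coordinates or of frame. If \eqref{L} holds locally, it holds on compact convex sets.

\subsection{Standing hypotheses}
We always assume the following.
\begin{itemize}
\item[(i)] $\Phi(z,w)=\sum_{|\beta|\le d}w^\beta\Phi_\beta(z)$, where the $\Phi_\beta$ are $C^\infty$ vector fields on $\R^N$.
\item[(ii)] $W$ is a nonempty semialgebraic set. We fix a point $w_*\in W$.
\item[(iii)] $F$ is measurable in $t$, and it is locally bounded and locally Lipschitz in $z$, uniformly in $t$.
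\end{itemize}
The given control $v(\cdot)$ of \eqref{E} is absorbed in $F$. An ordinary control that is free to vary can be included in $w$, provided it enters polynomially and ranges over a semialgebraic set.

\section{The free distribution and the main results}\label{secmain}

Throughout the paper we write $\Gamma(z)=\cco\Phi(z,W)$.

\subsection{A first example}
\begin{example}\label{exchain}
Take inputs $u_0,\dots,u_{n+1}$ and the equations
$$\dot x_j=u_0\dot u_j+\dot u_{j+1}^2,\qquad j=1,\dots,n .$$
Let $X_0=\partial_{u_0}$, $X_{n+1}=\partial_{u_{n+1}}$, and $X_j=\partial_{u_j}+u_0\partial_{x_j}$ for $1\le j\le n$. Then
$$\Gamma=\Big\{\sum_{i=0}^{n+1}w_iX_i+\sum_{j=1}^ns_j\partial_{x_j}\ :\ s_j\ge w_{j+1}^2\Big\}.$$
If the inputs tend uniformly to $0$ with derivatives bounded in $L^2$, every $x_j$ is nondecreasing in the limit.

Now drop the bound. The lines in $\Gamma$ have directions in $\spa\{X_0,X_1\}$, and $[X_0,X_1]=\partial_{x_1}$. Motion along $\partial_{x_1}$ can compensate the term $\dot u_2^2$, so $\pm X_2$ become available at no cost. Next $[X_0,X_2]=\partial_{x_2}$ compensates $\dot u_3^2$, and so on. After $n+1$ rounds all directions are available. Corollary \ref{cor} will show that every continuous curve in $\R^{2n+2}$ is indeed a uniform limit.
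\end{example}

\subsection{The free distribution}
Set $\Omega_0=\R^N$ and $E_0=\{0\}$. Given an involutive distribution $E_j$ on an open set $\Omega_j$, put
$$\Gamma_j(z)=\overline{\Gamma(z)+E_j(z)},\qquad D_j(z)=\lin\Gamma_j(z).$$
Let $\Omega_{j+1}$ be the set of points of $\Omega_j$ having a neighbourhood on which $\Gamma_j$ satisfies \eqref{L}, $D_j$ is a distribution, and $\Lie(D_j)$ has constant dimension. On $\Omega_{j+1}$ put
$$E_{j+1}=\Lie(D_j).$$
Since $E_j\subset D_j\subset E_{j+1}$, near each point of $\Omega_{N+1}$ the sequence is stationary from some index $j\le N$ on.

\begin{definition}
The \emph{regular set} is $\Reg=\Omega_{N+1}$. On $\Reg$, the \emph{free distribution} is $E=E_N$, and the \emph{saturated velocity set} is $\widehat\Gamma=\overline{\Gamma+E}$.
\end{definition}

Thus $E$ is involutive, $\widehat\Gamma$ satisfies \eqref{L} locally, and $\lin\widehat\Gamma=E$. In Example \ref{exchain} all the sets $\Gamma_j$ are constant in the frame $(X_i,\partial_{x_j})$. There $\Reg=\R^N$ and $E_n\ne E_{n+1}=\R^N$.

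\begin{proposition}\label{generic}
The set $\Reg$ is open and dense. If the $\Phi_\beta$ are analytic, its complement has measure zero. If they are polynomial, its complement lies in a proper algebraic subset of $\R^N$.
\end{proposition}

\subsection{Limit solutions in a box}
Let $D$ be an involutive distribution on an open set $\Omega$. A \emph{box} for $D$ is a set $Q$ with compact closure in $\Omega$, together with a smooth chart $z=(y,\zeta)\in\R^\ell\times\R^{N-\ell}$ defined near $\overline Q$, in which
$$D=\{dy=0\},\qquad Q=Y\times Z .$$
Here $Y$ is an open ball and $Z$ is a closed ball of positive radius. The cases $\ell=0$ and $\ell=N$ are allowed. We write $F^y$ and $\Phi^y$ for the $y$-components of $F$ and $\Phi$, and we set
$$G(z)=\cco\Phi^y(z,W),\qquad R(z)=\rec G(z).$$
In the chart, $\overline{\Gamma+D}=G\times\R^{N-\ell}$.

Unless otherwise stated, boxes are boxes for $E$ in $\Reg$. Then $G(z)$ contains no line. We call the box \emph{acute} if there are $p\in\R^\ell$ and $c\ge0$ such that
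\begin{equation}\label{acute}
|\xi|\le c+p\cdot\xi\qquad\text{for all }z\in Q,\ \xi\in G(z).
\end{equation}
The impulses available somewhere on the plaque $\{y\}\times Z$ generate the cone
$$K(y)=\operatorname{co}\bigcup_{\zeta\in Z}R(y,\zeta).$$

\begin{definition}
Let $z=(y,\zeta):[a,b]\to Q$ be measurable. A \emph{transversal graph completion} of $z$ is a Lipschitz curve $(\varphi_0,\eta):[0,S]\to[a,b]\times Y$ with the following properties. It starts at $(a,y(a))$, it passes through $(t,y(t))$ for every $t\in[a,b]$, the function $\varphi_0$ is nondecreasing, and for a.e.\ $s$, with $t=\varphi_0(s)$,
\begin{equation}\label{gc}
\begin{cases}
\ \eta'(s)\in K(\eta(s))&\text{if }\varphi_0'(s)=0,\\[2pt]
\ \eta'(s)/\varphi_0'(s)\in F^y(t,z(t))+G(z(t))+K(y(t))&\text{if }\varphi_0'(s)>0.
\end{cases}
\end{equation}
\end{definition}

Since $\varphi_0'=0$ a.e.\ on the preimage of a null set, \eqref{gc} depends only on the a.e.\ class of $z$. The existence of a completion forces $y$ to have bounded variation, but it imposes no regularity on $\zeta$.

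\begin{theorem}\label{main}
Every point of $\Reg$ is interior to acute boxes of arbitrarily small diameter. Let $Q$ be any acute box, and let $z:[a,b]\to Q$ be measurable with $z(a)\in\inte Q$. Then $z$ is a limit solution in $Q$ if and only if it has a transversal graph completion.

In that case the approximating trajectories can be chosen with piecewise constant controls, and converging at all points of any given finite set of times.
\end{theorem}

\begin{remark}
Let $\Phi$ be linear in $w$ and $W=\R^m$. Then $G=K=\{0\}$, so the theorem says that $\zeta$ is arbitrary and that $y$ is a Carath\'eodory solution of $\dot y=F^y(t,y,\zeta)$. For \eqref{E} with commuting fields one can take $\zeta=u$, and this is the representation behind \cite[\S3]{AR}. For noncommuting fields it is a quotient system as in \cite{BR94}, in agreement with the conjecture in \cite[\S6.1]{AR}.

At the opposite extreme, if $E=\{0\}$, all limit solutions in an acute box are graph completion solutions of the convexified system.
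\end{remark}

\subsection{Uniform limits}
For uniform convergence no confinement has to be imposed, and $K$ is replaced by the smaller cone $R$. If $y$ has bounded variation, we write its derivative as $\dot y\,dt+D^sy$, with $D^sy$ singular.

\begin{theorem}\label{unif}
A continuous curve $z:[a,b]\to\Reg$ is a uniform limit if and only if the following holds. Whenever $Q$ is a box and $I$ is a closed interval with $z(I)\subset\inte Q$, the component $y$ has bounded variation on $I$, and on $I$
\begin{equation}\label{meas}
\dot y\in F^y(t,z)+G(z)\quad\text{a.e.},\qquad \frac{dD^sy}{d|D^sy|}\in R(z)\quad |D^sy|\text{-a.e.}
\end{equation}
In particular, an absolutely continuous curve in $\Reg$ is a uniform limit if and only if
$$\dot z\in F(t,z)+\widehat\Gamma(z)\quad\text{a.e.}$$
\end{theorem}

Both theorems are proved in Section \ref{secproofs}.

\begin{corollary}\label{cor}
Let $\Omega\subset\Reg$ be open.
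\begin{itemize}
\item[(i)] All absolutely continuous uniform limits in $\Omega$, on all subintervals of $[a,b]$, solve $\dot z\in F+\Gamma$ if and only if $\lin\Gamma$ is involutive on $\Omega$.
\item[(ii)] All continuous curves in $\Omega$ are uniform limits if and only if $E=\R^N$ on $\Omega$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) If $D_0=\lin\Gamma$ is involutive, then $E=D_0$ and $\widehat\Gamma=\Gamma$. Otherwise $E(z_0)\not\subset D_0(z_0)$ at some $z_0\in\Omega$. Then $E$ has a local section $X$ with $\Phi(z,w_*)+X(z)\notin\Gamma(z)$ at $z_0$, and hence near $z_0$ by \eqref{L}. For a short time, the solution of $\dot z=F+\Phi(z,w_*)+X$ issuing from $z_0$ is a uniform limit which does not solve the convexified inclusion.

(ii) The conditions of Theorem \ref{unif} are void if $\ell=0$. If $\ell>0$ they exclude the curves for which $y$ has infinite variation.
\end{proof}

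\subsection{The role of the box and of the regular set}
In \cite{AR} the approximating sequence depends on $\tau$ in order to accommodate inputs such as the Dirichlet function. For $d=2$ this dependence can be needed even for smooth solutions.

\begin{example}\label{exsimple}
Let $\dot x_1=\dot u_2^2$ and $\dot x_2=u_1\dot u_2^2$ on $[0,1]$. Here $\Reg=\R^4$ and $E=\R\,\partial_{u_1}$. Take $y=(x_1,x_2,u_2)$, $\zeta=u_1$, $Z=[-r,r]$, and let $Y$ be a large ball. The box is acute, and
$$G=\{(s,\zeta s,w):s\ge w^2\},\qquad K=\{(s,s',0):|s'|\le rs\}.$$
By Theorem \ref{main}, the curve $x_1=x_2=t$, $u=0$ is a limit solution in the box if and only if $r\ge1$. So the answer depends on the box.

This solution is not simple in any set $Q$. Suppose that trajectories converge to it at every time. By Baire's theorem there is an interval on which $|u_{1,k}|\le1/2$ for all large $k$. On that interval the increment of $x_2$ is at most half the increment of $x_1$, a contradiction.
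\end{example}

\begin{example}\label{exsing}
In $\R^2=\mathbb C$ let $\dot z=1+iwz$, $w\in\R$. Then $\Reg=\mathbb C\setminus\{0\}$. At the origin $\Gamma=\{0\}$ and all brackets of the controlled field vanish, so a pointwise use of our construction would allow only the velocity $1$ there. Yet the controls $w\equiv k$ give trajectories $(e^{ikt}-1)/(ik)$, which converge uniformly to the constant curve $0$.
\end{example}

\section{The quadratic case}\label{secquad}

In this section $W=\R^m$ and
$$\Phi(z,w)=g_0(z)+g(z)w+h(z)(w,w),$$
with $h(z)$ symmetric and bilinear. Let $C(z)$ be the cone of finite sums $\sum_ih(z)(w_i,w_i)$. For a subspace $V\subset\R^N$ and a fixed $z$, consider the rule
\begin{equation}\label{Q}\tag{Q}
\sum_ih(w_i,w_i)\in V\quad\Longrightarrow\quad gw_i\in V\ \text{ and }\ h(w_i,\R^m)\subset V\ \text{ for all }i .
\end{equation}
It is akin to a step of facial reduction in conic programming \cite{BoW}.

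\begin{theorem}\label{quad}
On $\Reg$ the following facts hold.
\begin{itemize}
\item[(i)] On every open subset, $E$ is the smallest involutive distribution satisfying \eqref{Q} at each point.
\item[(ii)] $\widehat\Gamma(z)=\Phi(z,\R^m)+C(z)+E(z)$ and $\rec\widehat\Gamma(z)=C(z)+E(z)$.
\item[(iii)] The set $\W(z)=\{w:h(z)(w,w)\in E(z)\}$ is a subspace. Each point of an open dense subset of $\Reg$ has a neighbourhood such that all trajectories contained in it satisfy one common bound on $\int\dist(w,\W(z))^2\,dt$.
\end{itemize}
\end{theorem}

The cone $C$ is the cone of vibrational forces of \cite{BR10,BW}. By (ii) and Theorem \ref{unif}, the distribution $E$ is all that must be added to it, on $\Reg$, when the energy is unbounded.

\begin{proof}
Fix $z$ and $V$, and compute in $\R^N/V$. Let $G$ be the closed convex hull of the image of $\Phi(z,\cdot)$, and let $P$ be the set of covectors bounded below on $G$. Then $p\in P$ if and only if the form $p\cdot h$ is nonnegative and $p\cdot g$ vanishes on its kernel. We show that $G$ contains no line if and only if \eqref{Q} holds.

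Suppose that $G$ contains no line. Take $p\in\inte P$ and $w\in\ker(p\cdot h)$. The linear function $p'\mapsto p'\cdot h(w,w)$ is nonnegative near $p$ and vanishes at $p$, so $h(w,w)=0$. Then $w\in\ker(p'\cdot h)$ for all $p'\in P$, which gives $h(w,\cdot)=0$ and $gw=0$. This implies \eqref{Q}, and also
\begin{equation}\label{ker}
\ker(p\cdot h)=\{w:h(w,w)=0\}\qquad\text{for }p\in\inte P.
\end{equation}
Conversely, assume \eqref{Q} and let $\W=\{w:gw=0,\ h(w,\cdot)=0\}$. The convex hull of $\{h(w,w):w\in\W^\perp,\ |w|=1\}$ is compact and misses $0$. So $p\cdot h$ is positive definite on $\W^\perp$ for a nonempty open set of covectors $p$. These belong to $P$, and hence $G$ contains no line.

(i) By the equivalence just proved, $E$ satisfies \eqref{Q}. Let $E'$ be another involutive distribution satisfying it. If $E_j\subset E'$, then $D_j\subset\lin\overline{\Gamma+E'}=E'$, and so $E_{j+1}\subset E'$. By induction $E\subset E'$.

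(ii) Take $V=E(z)$. The set $\Phi(z,\R^m)+C$ is the image of the closed convex set of pairs $(w,B)$, with $w\in\W^\perp$ and $B\ge w\otimes w$ a symmetric tensor on $\W^\perp$, under the affine map $(w,B)\mapsto\xi=g_0+gw+h(B)$. For $p\in\inte P$ we have $p\cdot\xi\ge c_1\operatorname{tr}B-c_2$ with $c_1>0$, while $|w|^2\le\operatorname{tr}B$. So this image is closed and convex, and its recession cone is $C$. It contains $\Phi(z,\R^m)$, hence $G$. It is contained in $G$, because $h(w,w)=\lim_{s\to\infty}s^{-2}\Phi(z,sw)\in\rec G$.

(iii) In an acute box, the covector $p$ of \eqref{acute} is interior to $P$ at each point. By \eqref{ker}, $\W(z)$ is the kernel of the nonnegative form $p\cdot h^y(z)$. The rank of this form is locally constant on an open dense set. Near a point of that set, $p\cdot h^y(w,w)\ge c_3\dist(w,\W)^2$ with $c_3>0$. Finally,
$$p\cdot\Phi^y(z,w)=2p\cdot\Phi^y(z,w/2)-p\cdot g_0^y+\tfrac12\,p\cdot h^y(w,w)\ge\tfrac12\,p\cdot h^y(w,w)-c_4 .$$
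We integrate along a trajectory and use the boundedness of $y$ and $F^y$.
\end{proof}

\begin{example}
Consider a mechanical system with one free coordinate $x_1$, controlled coordinates $u_0,u_1,u_2$, and kinetic energy
$$\tfrac12\big(\dot x_1-(x_1u_0+u_0^2)\dot u_1\big)^2+\tfrac12\big(\dot u_0^2+\dot u_1^2+e^{2x_1}\dot u_2^2\big).$$
With $x_2$ the momentum conjugate to $x_1$, the equations of motion are
$$\dot x_1=x_2+(x_1u_0+u_0^2)\dot u_1,\qquad \dot x_2=-x_2u_0\dot u_1+e^{2x_1}\dot u_2^2 .$$
The cone $C$ can only increase the momentum. Let $X_0,X_1$ be the fields multiplying $\dot u_0,\dot u_1$. Then
$$[X_0,X_1]=(x_1+2u_0)\partial_{x_1}-x_2\partial_{x_2},\qquad [X_0,[X_0,X_1]]=2\partial_{x_1}.$$
On $\Reg=\{x_2\ne0\}$ we get $E_1=\{du_2=0\}$ and $E_2=\R^5$. Hence every continuous curve with nonvanishing momentum is a uniform limit of motions. The singular set is a one-way barrier, since $\{x_2\ge0\}$ is forward invariant.
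\end{example}

\section{Density of the regular set}\label{secgen}

We use the Tarski--Seidenberg theorem, semialgebraic choice, and decomposition into Nash cells \cite{BCR}. We also use Puiseux's theorem with parameters \cite{Pa}, in the following form. Let $\psi$ be semialgebraic on $B\times\,]0,1[$, with $B$ a ball. Then, for $\alpha$ in some smaller closed ball $B'$ and for $\eps$ small, either $\psi\equiv0$ or $\psi(\alpha,\eps)=\eps^r\chi(\alpha,\eps^{1/\nu})$. Here $r\in\mathbb Q$, $\nu\in\mathbb N$, and $\chi$ is analytic and nonvanishing near $B'\times\{0\}$. In both cases
\begin{equation}\label{puis}
|\nabla_\alpha\psi|\le C|\psi|\qquad\text{for }\alpha\in B'\text{ and }\eps\text{ small}.
\end{equation}

Closed-valued semialgebraic maps are generically strictly continuous \cite{DP}. We need a version that is uniform at infinity.

\begin{lemma}\label{semialg}
Let $A$ be an open semialgebraic set, and let $\rho:A\times\R^N\to\R$ be semialgebraic and $1$-Lipschitz in the second variable. Then each point of an open dense semialgebraic subset of $A$ has a neighbourhood on which
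$$|\rho(\alpha,\xi)-\rho(\alpha',\xi)|\le L|\alpha-\alpha'|(1+|\xi|)$$
for some $L$ and all $\xi$.
\end{lemma}

\begin{proof}
If $\rho(\cdot,\xi)$ is discontinuous at $\alpha$ for some $\xi$, then it is so for some rational $\xi$. The set of these $\alpha$ is therefore meagre. Being semialgebraic, it is nowhere dense. After removing its closure we may assume that $\rho$ is continuous.

The function $\rho$ is $C^1$ on an open dense semialgebraic set $O\subset A\times\R^N$. Put
$$\mu(\alpha)=\sup\Big\{\frac{|\nabla_\alpha\rho(\alpha,\xi)|}{1+|\xi|}:(\alpha,\xi)\in O\Big\},\qquad\sup\emptyset=0 .$$
Suppose that $\mu=\infty$ on a ball $B$. Choose a semialgebraic map $\xi(\alpha,\eps)$ on $B\times\,]0,1[$ such that $(\alpha,\xi(\alpha,\eps))\in O$ and the quotient at this point exceeds $1/\eps$. Apply \eqref{puis} successively to the components of $\xi$ and to $\psi(\alpha,\eps)=\rho(\alpha,\xi(\alpha,\eps))$, noting that $|\psi|\le|\rho(\alpha,0)|+|\xi|$. Since $|\nabla_\xi\rho|\le1$, the chain rule gives
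$$|\nabla_\alpha\rho(\alpha,\xi(\alpha,\eps))|\le|\nabla_\alpha\psi|+|D_\alpha\xi|\le C(1+|\xi(\alpha,\eps)|)$$
on a smaller ball, for all small $\eps$. This is a contradiction.

Hence $\mu$ is finite and continuous on an open dense semialgebraic set. Let $B$ be a ball on which $\mu\le L$. For a.e.\ $\xi$, the continuous semialgebraic function $\rho(\cdot,\xi)$ has gradient bounded by $L(1+|\xi|)$ outside a nowhere dense semialgebraic subset of $B$. So it is Lipschitz on $B$ with this constant. The estimate extends to all $\xi$ by continuity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{generic}]
Let $\alpha=((\phi_\beta)_\beta,\Pi)$ range over the space $\mathcal A$ of lists formed by vectors $\phi_\beta\in\R^N$ and an $N\times N$ matrix $\Pi$. Put
$$A(\alpha)=\cco\Big(\Big\{\sum_\beta w^\beta\phi_\beta:w\in W\Big\}+\operatorname{Im}\Pi\Big).$$
By the theorems of Carath\'eodory and Tarski--Seidenberg, $\dist(\xi,A(\alpha))$ is semialgebraic, and so is the orthogonal projector $\Lambda(\alpha)$ onto $\lin A(\alpha)$. Apply Lemma \ref{semialg} on Nash cells and argue by induction on the dimension. We obtain a finite partition of $\mathcal A$ into Nash submanifolds $M_i$, on each of which $\Lambda$ is analytic and $A$ satisfies \eqref{L} locally.

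On $\Omega_j$ let $\alpha(z)$ consist of the vectors $\Phi_\beta(z)$ and the orthogonal projector onto $E_j(z)$. This map is smooth, and $\Gamma_j=A\circ\alpha$. The finitely many sets $\alpha^{-1}(M_i)$ are locally closed and cover $\Omega_j$, so their interiors have dense union. On each interior, $\Gamma_j$ satisfies \eqref{L} locally and $D_j$ is a distribution. The dimension of $\Lie(D_j)$ is lower semicontinuous, hence locally constant on an open dense subset. Thus $\Omega_{j+1}$ is open and dense in $\Omega_j$.

If the $\Phi_\beta$ are analytic, assume inductively that $E_j$ is analytic on an open set of full measure. On each component of this set, the boundaries of the sets $\alpha^{-1}(M_i)$ lie in the zero set of a nonzero analytic function. Off this set $D_j$ is analytic, and on each component of what remains the dimension of $\Lie(D_j)$ is maximal outside a proper analytic subset. This gives the inductive step.

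In the polynomial case all these sets and maps can be taken semialgebraic. Indeed, there are finitely many components at each step, and on each of them finitely many brackets attain the maximal dimension. A nowhere dense semialgebraic set lies in a proper algebraic subset.
\end{proof}

\section{Motion along the leaves}\label{secfast}

All trajectories constructed in this section have piecewise constant controls.

\subsection{Fast distributions}
\begin{definition}
A distribution $D$ on $\Omega$ is \emph{fast} if the following holds for every integral arc $\gamma:[0,1]\to\Omega$ of a local section of $D$, every $t_0\in[a,b[$ and every tolerance $\eps>0$. There is a trajectory which leaves $\gamma(0)$ at time $t_0$, lasts less than $\eps$, stays within $\eps$ of $\gamma([0,1])$, and ends within $\eps$ of $\gamma(1)$.
\end{definition}

The same property then holds for finite concatenations of such arcs. To see this, choose the tolerances backwards from the last arc, using the continuous dependence of each arc on its initial point.

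\begin{lemma}\label{chow}
If $D$ is fast and $\Lie(D)$ has locally constant dimension, then $\Lie(D)$ is fast.
\end{lemma}

\begin{proof}
An integral arc $\gamma$ of a section of $\Lie(D)$ lies in a leaf. Intersect this leaf with the open $\eps/2$-neighbourhood of $\gamma$, and take the component containing $\gamma$. On this connected manifold $D$ is bracket generating. By the Chow--Rashevskii theorem, the endpoints of $\gamma$ are joined in it by finitely many integral arcs of sections of $D$.
\end{proof}

In a box for a fast involutive distribution, apply the definition to the segment joining two interior points $(y,\zeta)$ and $(y,\zeta')$. We call the resulting trajectory a \emph{transfer} to $\zeta'$. Its duration, the displacement of $y$ during it, and its final error are all smaller than the tolerance. We always take the tolerance so small that the transfer stays in $\inte Q$.

\subsection{An approximation estimate}
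Let $Q=Y\times Z$ be a box for a fast involutive distribution, and let $M$ bound $|F^y|$ on $Q$. Let $\G$ be a map on $Q$ with nonempty closed values in $\R^\ell$. Assume that $\G$ satisfies \eqref{L}, with a constant $L$ that is also a Lipschitz constant of $F^y$. Assume further:
\begin{itemize}
\item[(C)] for $(y,\zeta)\in\inte Q$, $\xi\in\G(y,\zeta)$ and $\delta>0$, there are finitely many $\zeta_i\in\inte Z$, $w_i\in W$ and $\lambda_i>0$, with $\sum\lambda_i=1$, such that
$$\Big|\xi-\sum_i\lambda_i\Phi^y(y,\zeta_i,w_i)\Big|<\delta,\qquad\sum_{i:\ \zeta_i\ne\zeta}\lambda_i<\delta .$$
\end{itemize}
The point of the next estimate is that the motion along the leaves does not enter the exponential.

\begin{proposition}\label{track}
Let $I=[t_0,t_1]\subset[a,b]$. Let $y:I\to Y$ be absolutely continuous, let $\zeta:I\to Z$ be measurable, and put $\xi=\dot y-F^y(t,y,\zeta)$. Let $(y_0,\zeta_0)\in\inte Q$ and suppose that
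$$\Big(|y_0-y(t_0)|+\int_I\dist(\xi,\G(y,\zeta))\,dt\Big)e^{L\int_I(2+|\xi|)dt}<r<\dist(y(I),\partial Y).$$
Then, for every $\eps>0$ and every finite $T\subset\,]t_0,t_1]$, there is a trajectory $(\tilde y,\tilde\zeta):I\to\inte Q$ starting at $(y_0,\zeta_0)$ such that
$$\|\tilde y-y\|_\infty<r,\qquad\|\tilde\zeta-\zeta\|_1+\max_T|\tilde\zeta-\zeta|<\eps .$$
\end{proposition}

\begin{proof}
\emph{Step 1: finitely many combinations.} Fix $\delta\in\,]0,1[$. Choose step functions $\xi^\flat$ and $\zeta^\flat$, the latter with values in $\inte Z$, such that
$$\int_I\big(|\xi^\flat-\xi|+(1+|\xi|)|\zeta^\flat-\zeta|\big)\,dt<\delta .$$
We also require that $|\zeta^\flat-\zeta(\tau)|<\delta$ on some interval ending at $\tau$, for each $\tau\in T$. By \eqref{L}, the function $\rho=\dist(\xi^\flat,\G(y,\zeta^\flat))$ satisfies
$$\int_I\rho\,dt\le\int_I\dist(\xi,\G(y,\zeta))\,dt+(1+L)\delta .$$

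Let $Y'\subset Y$ be the closed $r$-neighbourhood of $y(I)$. Consider the triples $(y',\zeta',\xi')$ in which $y'\in Y'$, $\zeta'$ is a value of $\zeta^\flat$, and $\xi'$ is a point of $\G(y',\zeta')$ nearest to a value of $\xi^\flat$. By \eqref{L} they form a compact set. For fixed $\zeta'$, the inequalities in (C) persist under small changes of $(y',\xi')$. So finitely many combinations $(\lambda_i,\zeta_i,w_i)$ serve for all these triples. Below, the constants in $O(\cdot)$ may depend on the choices made so far, but not on the partition.

\emph{Step 2: one interval.} Take a partition of $I$ of small mesh $\theta$, whose nodes include $T$ and the jumps of $\xi^\flat$ and $\zeta^\flat$. Let $J=[t,t']$ be one of its intervals. Suppose that the trajectory has been built up to time $t$, with $y':=\tilde y(t)\in Y'$. Let $\xi'$ be a point of $\G(y',\zeta^\flat)$ nearest to $\xi^\flat$, the step functions being evaluated inside $J$. Take the corresponding combination, ordered so that the last $\zeta_i$ equals $\zeta^\flat$.

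Divide $J$ into consecutive intervals of lengths $\lambda_i|J|$. On the $i$-th one, first transfer to $\zeta_i$ with tolerance at most $|J|^2$, and then apply the constant control $w_i$. On $J$ we have $\tilde y-y'=O(|J|)$, and while $w_i$ is applied we have $\tilde\zeta-\zeta_i=O(|J|)$. For small $\theta$ the trajectory therefore stays in $\inte Q$. By (C),
\begin{equation}\label{step}
\Big|\tilde y(t')-y'-\int_JF^y(s,y',\zeta^\flat)\,ds-|J|\xi'\Big|\le(1+2M)\delta|J|+O(|J|^2).
\end{equation}

\emph{Step 3: the error.} Let $e=|\tilde y-y|$, and let $\omega$ be the modulus of continuity of $y$. For $s$ inside $J$, \eqref{L} gives
$$|\xi'-\xi^\flat|\le\rho(s)+L\big(e(t)+\omega(\theta)\big)(1+|\xi^\flat|).$$
Comparing \eqref{step} with $y(t')-y(t)=\int_J(F^y(s,y,\zeta)+\xi)\,ds$, we obtain
\begin{align*}
e(t')\le{}&e(t)\Big(1+L\int_J(2+|\xi^\flat|)\,ds\Big)+\int_J\big(\rho+|\xi^\flat-\xi|+L|\zeta^\flat-\zeta|\big)\,ds\\
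&+|J|\big((1+2M)\delta+O(\theta+\omega(\theta))\big).
\end{align*}
By the discrete Gronwall inequality, as long as the construction proceeds,
$$e\le\Big(e(t_0)+\int_I\dist(\xi,\G(y,\zeta))\,dt+C\delta\Big)e^{L\int_I(2+|\xi|)dt+L\delta}+O(\theta+\omega(\theta)),$$
with $C$ independent of $\delta$. If $\delta$ and then $\theta$ are small, this is less than $r$. So $\tilde y$ stays in $Y'$ and the construction reaches $t_1$.

Finally, $\|\tilde\zeta-\zeta^\flat\|_1\le\delta|I|\operatorname{diam}Z+O(\theta)$. At the right end of each $J$, the value of $\tilde\zeta$ is within $O(\theta)$ of the value of $\zeta^\flat$ inside $J$. This gives the estimate for $\tilde\zeta$.
\end{proof}

\subsection{The free distribution is fast}
\begin{proposition}\label{fast}
Each $E_j$ is fast on $\Omega_j$. In particular, $E$ is fast on $\Reg$.
\end{proposition}

\begin{proof}
This is clear for $E_0$. Assume it for $E_j$. By Lemma \ref{chow} it suffices to show that $D_j$ is fast on $\Omega_{j+1}$.

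Given a tolerance $\eps$, cut an integral arc of a section of $D_j$ into finitely many pieces, each interior to a box for $E_j$ in $\Omega_{j+1}$ of diameter less than $\eps$. By continuous dependence, it is enough to prove the following claim. If $\gamma:[0,1]\to\inte Q$ is an integral arc of a section $X$ of $D_j$ in such a box, then trajectories in $Q$ lead from $\gamma(0)$ arbitrarily close to $\gamma(1)$ in arbitrarily short time.

We apply Proposition \ref{track} with $\G=G$. Condition \eqref{L} holds by the definition of $\Omega_{j+1}$, and (C) holds with all $\zeta_i=\zeta$. Take $(y,\zeta)(t)=\gamma((t-t_0)/\theta)$ on $I=[t_0,t_0+\theta]$, and $T=\{t_0+\theta\}$. Then $\xi=X^y/\theta-F^y$, so $\int_I|\xi|$ stays bounded as $\theta\to0$. Since $X^y\in\lin G$, we have $\Phi^y(z,w_*)+X^y(z)/\theta\in G(z)$. Therefore $\int_I\dist(\xi,G)=O(\theta)$, and we may take $r=O(\theta)$. The claim follows.
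\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{unif}}\label{secproofs}

\subsection{Velocity sets in a box}
Let $Q$ be a box for $E$. Then $G$ satisfies \eqref{L} on $Q$. Applying \eqref{L} to the points $\xi+k\kappa\in G(z)$, dividing by $k$ and letting $k\to\infty$, we get
\begin{equation}\label{Rlip}
\dist(\kappa,R(z'))\le L|z-z'||\kappa|\qquad\text{for }\kappa\in R(z).
\end{equation}
Put $H(z,q)=\sup\{q\cdot\xi:\xi\in G(z)\}$. We say that $q$ is \emph{negative} on a cone if $q\cdot\kappa<0$ for all its nonzero elements $\kappa$.

\begin{lemma}\label{support}
Let $\Sigma\subset Q$ be compact, and let $q$ be negative on $R(z)$ for all $z\in\Sigma$. Then there are $c,\delta>0$ and a neighbourhood $O$ of $\Sigma$ in $Q$ such that
$$q\cdot\xi\le c-\delta|\xi|\qquad\text{for }z\in O,\ \xi\in G(z).$$
Moreover, $H(\cdot,q)$ is bounded and Lipschitz on $O$.
\end{lemma}

\begin{proof}
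If the first assertion fails, there are $z_k\to z\in\Sigma$ and $\xi_k\in G(z_k)$ with $q\cdot\xi_k>k-|\xi_k|/k$. Then $|\xi_k|\to\infty$, and we may assume that $\xi_k/|\xi_k|\to\kappa$, with $q\cdot\kappa\ge0$. By \eqref{L}, $\dist(\xi_k,G(z))=o(|\xi_k|)$. Hence $\kappa\in R(z)$, a contradiction.

Since $\Phi^y(z,w_*)\in G(z)$ is bounded, for $z\in O$ the supremum defining $H$ is attained in a fixed ball. The last assertion now follows from \eqref{L}.
\end{proof}

Let $z_0\in\Reg$ be interior to a box. The cone $R(z_0)$ contains no line, so some $q$ is negative on it. Lemma \ref{support} with $\Sigma=\{z_0\}$ gives \eqref{acute}, with $p=-q/\delta$, in all small boxes around $z_0$. This proves the first assertion of Theorem \ref{main}.

\begin{lemma}\label{cones}
In an acute box, $K(y)$ is a closed convex cone containing no line. The sets $\G(z):=G(z)+K(y)$ are closed and convex. For a suitable $L$, the map $\G$ satisfies \eqref{L} and {\rm(C)}, and
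$$\dist(\kappa,K(y'))\le L|y-y'||\kappa|\qquad\text{for }\kappa\in K(y).$$
\end{lemma}

\begin{proof}
By \eqref{acute}, $|\kappa|\le p\cdot\kappa$ on each $R(z)$, and hence on $K(y)$. By Carath\'eodory's theorem, each $\kappa\in K(y)$ is a sum $\sum_{i=1}^\ell\kappa_i$ with $\kappa_i\in R(y,\zeta_i)$. If $\xi=\gamma+\kappa$ with $\gamma\in G(z)$, then
$$\sum_i|\kappa_i|\le|p||\kappa|,\qquad|\gamma|+\sum_i|\kappa_i|\le c+|p||\xi| .$$
Together with \eqref{L} for $G$, \eqref{Rlip} and the compactness of $Z$, these bounds give the closedness and the two Lipschitz estimates.

To check (C), we may assume by \eqref{Rlip} that $\zeta_i\in\inte Z$. For $\theta>0$ the vector $\gamma_i=\Phi^y(y,\zeta_i,w_*)+\kappa_i/\theta$ lies in $G(y,\zeta_i)$, and
$$(1-\ell\theta)\gamma+\theta\sum_i\gamma_i\to\xi\qquad\text{as }\theta\to0 .$$
It remains to approximate $\gamma$ and the $\gamma_i$ by convex combinations of values of $\Phi^y$.
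\end{proof}

We shall use the following form of duality. Let $(A,\mathcal K)$ be either $(G(z),R(z))$ or, in an acute box, $(\G(z),K(y))$. Then
\begin{equation}\label{dual}
A=\bigcap_q\{\xi:q\cdot\xi\le H(z,q)\},\qquad\mathcal K=\bigcap_q\{\xi:q\cdot\xi\le0\},
\end{equation}
where $q$ runs over the \emph{rational} covectors that are negative on $\mathcal K$. Indeed, the negative covectors form the nonempty interior of the polar cone of $\mathcal K$. On this interior the support function of $A$ equals $H(z,\cdot)$; it is finite there, hence continuous. On the boundary of the polar cone it is the limit of its values along segments from the interior \cite[Corollary 7.5.1]{Ro}. Outside the polar cone it is $+\infty$.

\subsection{The ``only if'' part of Theorem \ref{main}}
Let $z=(y,\zeta)$ be a limit solution in the acute box $Q$.

\emph{Step 1: a common parameter.} Put
$$\lambda(t,y')=\big(1+c+M+|p|M\big)(t-a)+p\cdot(y'-y(a)),\qquad\sigma(t)=\lambda(t,y(t)).$$
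By \eqref{acute}, every trajectory $(\tilde y,\tilde\zeta)$ in $Q$ satisfies
\begin{equation}\label{time}
\frac d{dt}\lambda(t,\tilde y(t))\ge1+|\dot{\tilde y}(t)| .
\end{equation}
Fix $\tau$, and let $z_k=(y_k,\zeta_k)$ be the sequence of Definition \ref{deflim}. Parametrize the graph of $y_k$ by $s=\lambda(t,y_k(t))$. By \eqref{time} we obtain $1$-Lipschitz curves $(\varphi_{0,k},\eta_k)$ on intervals $[0,S_k]$ of bounded length. We extend them as constants beyond $S_k$.

Along a subsequence, $z_k\to z$ a.e., $S_k\to S^\tau$, and the curves converge uniformly. Their limit is a $1$-Lipschitz curve
$$c^\tau=(\varphi_0,\eta):[0,S^\tau]\to[a,b]\times Y$$
starting at $(a,y(a))$, with $\varphi_0$ nondecreasing and onto. Moreover,
\begin{equation}\label{through}
c^\tau(\sigma(t))=(t,y(t))\qquad\text{for }t=\tau\text{ and for a.e. }t .
\end{equation}

\emph{Step 2: each $c^\tau$ satisfies \eqref{gc}.} Let $0<s_0<S^\tau$, and let $q$ be negative on $K(\eta(s_0))$. Apply Lemma \ref{support} with $\Sigma=\{\eta(s_0)\}\times Z$. It shows that $H(\cdot,q)$ is bounded and continuous on $Y_0\times Z$, for an open neighbourhood $Y_0$ of $\eta(s_0)$. Let $J\subset\,]0,S^\tau[$ be a compact interval around $s_0$ with $\eta(J)\subset Y_0$. For $s_1<s_2$ in $J$ and large $k$,
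$$q\cdot\big(\eta_k(s_2)-\eta_k(s_1)\big)\le\int_{\varphi_{0,k}(s_1)}^{\varphi_{0,k}(s_2)}\big(q\cdot F^y(t,z_k)+H(z_k,q)\big)\,dt .$$
We pass to the limit by dominated convergence and substitute $t=\varphi_0(s)$. It follows that, for a.e.\ $s\in J$,
\begin{equation}\label{ineq}
q\cdot\eta'(s)\le\varphi_0'(s)\big(q\cdot F^y(t,z(t))+H(z(t),q)\big),
\end{equation}
where the right side is $0$ if $\varphi_0'(s)=0$.

For each $q$, countably many such intervals cover the set of admissible $s_0$. So, for a.e.\ $s$, \eqref{ineq} holds for all rational $q$ negative on $K(\eta(s))$. If $\varphi_0'(s)>0$, then $s$ is the only preimage of $t=\varphi_0(s)$. By \eqref{through}, $\eta(s)=y(t)$ for almost all such $s$. Now \eqref{dual} yields \eqref{gc}.

\emph{Step 3: one curve for all times.} Let $a<\tau<b$. The interval on which the first component of $c^b$ equals $\tau$ has as endpoints the one-sided limits of $\sigma$ at $\tau$, taken along a set of full measure. By \eqref{through}, the same is true of $c^\tau$. So the two intervals coincide. Call this interval $J_\tau$. Again by \eqref{through}, $c^b=c^\tau$ at its endpoints, and $\sigma(\tau)\in J_\tau$.

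Replace $c^b$ by $c^\tau$ on $J_\tau$, for every $\tau\in\,]a,b[$. This changes $c^b$ only on countably many disjoint open intervals. The new curve is $1$-Lipschitz and passes through every point $(\tau,y(\tau))$. It satisfies \eqref{gc} on these intervals by Step 2. It also does so on their complement, where its derivative agrees a.e.\ with that of $c^b$. It is therefore a transversal graph completion of $z$. \qed

\subsection{The ``if'' part of Theorem \ref{main}}\label{secif}
Let $(\varphi_0,\eta)$ be a transversal graph completion of $z$, and let $T\subset\,]a,b]$ be finite. We prove slightly more than is stated: the initial points of the approximating trajectories may be any prescribed points $\bar z_k\in\inte Q$ with $\bar z_k\to z(a)$.

Choose $\sigma(t)$ such that $(\varphi_0,\eta)(\sigma(t))=(t,y(t))$ and $\sigma(a)=0$. This is a clock in the sense of \cite{AR}, and it is strictly increasing. The image under $\varphi_0$ of a null set, or of $\{\varphi_0'=0\}$, is null. Hence, for a.e.\ $t$,
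$$\xi(t):=\frac{\eta'}{\varphi_0'}(\sigma(t))-F^y(t,z(t))\in\G(z(t)),$$
with $\G$ as in Lemma \ref{cones}. Put $\kappa=\eta'\mathbf 1_{\{\varphi_0'=0\}}$, so that $\kappa\in K(\eta)$ a.e. By a change of variables, $\xi$ is integrable and
$$\eta(s)=y(a)+B(\varphi_0(s))+\int_0^s\kappa,\qquad B(t):=\int_a^t\big(F^y(\cdot,z)+\xi\big).$$

Let $\sigma_k$ be the piecewise affine interpolation of $\sigma$ on a partition of mesh at most $1/k$ whose nodes include $T$. Define the absolutely continuous curves
$$y_k(t)=y(a)+B(t)+\int_0^{\sigma_k(t)}\kappa .$$
Since $|\varphi_0(\sigma_k(t))-t|\le1/k$, we have $y_k-\eta\circ\sigma_k\to0$ uniformly. So for large $k$ the $y_k$ lie in a fixed compact subset of $Y$. They converge to $y$ at the continuity points of $\sigma$, and they equal $y$ on $T\cup\{a\}$.

Put $\kappa_k=(\kappa\circ\sigma_k)\dot\sigma_k$. Then $\kappa_k\in K(\eta\circ\sigma_k)$ a.e., $\|\kappa_k\|_1\le\|\kappa\|_1$, and
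$$\xi_k:=\dot y_k-F^y(t,y_k,\zeta)=\xi+\kappa_k+F^y(t,y,\zeta)-F^y(t,y_k,\zeta).$$
Thus $\|\xi_k\|_1$ is bounded. Since $\G(y_k,\zeta)+K(y_k)=\G(y_k,\zeta)$, Lemma \ref{cones} gives
$$\dist(\xi_k,\G(y_k,\zeta))\le L|y_k-y|(2+|\xi|)+L|y_k-\eta\circ\sigma_k||\kappa_k| .$$
The integral of the right side tends to $0$.

By Proposition \ref{fast} and Lemma \ref{cones}, we can apply Proposition \ref{track} to $(y_k,\zeta)$ for large $k$, with initial point $\bar z_k$, with $\eps=1/k$, and with radii $r_k\to0$. The resulting trajectories lie in one compact subset of $Q$. They converge to $z$ in $L^1$ and on $T\cup\{a\}$. \qed

\subsection{Proof of Theorem \ref{unif}}
Suppose that trajectories $z_k$ converge uniformly to $z$, and let $z(I)\subset\inte Q$. Each point of $z(I)$ is interior to an acute box in the same chart. By \eqref{time}, the $y_k$ have equibounded variation near each time of $I$. So $y$ has bounded variation on $I$.

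Let $t_0\in I$ and let $q$ be negative on $R(z(t_0))$. By Lemma \ref{support}, $H(\cdot,q)$ is bounded and continuous near $z(t_0)$. Passing to the limit, we get
$$q\cdot\big(y(t_2)-y(t_1)\big)\le\int_{t_1}^{t_2}\big(q\cdot F^y(t,z)+H(z,q)\big)\,dt$$
for all $t_1<t_2$ near $t_0$. Hence, near $t_0$, we have $q\cdot\dot y\le q\cdot F^y+H(z,q)$ a.e.\ and $q\cdot D^sy\le0$. Using rational $q$, countable coverings and \eqref{dual}, we obtain \eqref{meas}.

Conversely, assume the conditions of the theorem and fix $\eps>0$. Divide $[a,b]$ into finitely many intervals $I_i=[t_{i-1},t_i]$ such that $z(I_i)$ is interior to an acute box $Q_i$ of diameter less than $\eps$. On $I_i$, parametrize the graph of $y$ by
$$s=t-t_{i-1}+\operatorname{Var}_{[t_{i-1},t]}(y).$$
The set $\{\varphi_0'=0\}$ corresponds to the singular part of the derivative of $y$. Since $R(z)\subset K(y)$, \eqref{meas} shows that we obtain a transversal graph completion of $z|_{I_i}$.

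By Subsection \ref{secif}, from any sequence of points converging to $z(t_{i-1})$ there start, for large $k$, trajectories on $I_i$ which stay in $Q_i$ and whose endpoints converge to $z(t_i)$. Concatenating them, we obtain a trajectory that starts at $z(a)$ and stays within $\eps$ of $z$ at all times.

The last assertion of the theorem follows from $\widehat\Gamma=G\times\R^{N-\ell}$. \qed

\section{Open questions}\label{secopen}

\subsection{Singular points}
The examples show that the complement of $\Reg$ can carry additional limits and can act as a barrier. It is natural to ask for which singularities the limits still admit a finite description.

\subsection{Large domains}
Outside a box, an approximating trajectory can follow a leaf to a distant point where opposite impulses are available. It can also come back on another plaque. A global version of Theorem \ref{main} must therefore involve the holonomy of the foliation and the recurrence of the cones.

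\subsection{Simple limit solutions}
Example \ref{exsimple} suggests that a simple limit solution can use the part of $K$ lying outside $R$ only on a meagre set of times. We have not determined the simple limit solutions in a box.

\end{document}
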